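# Selling to Mistaken Bidders: When Pay-Per-Bid Auctions Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pay-per-bid auctions can earn far more than an item's value when bidders misjudge their competition. We ask how much any mechanism can earn from such errors when bidders learn by Bayes' rule. We consider one item of known value $v$ and risk-neutral bidders with full-support priors on a finite state space. We allow every *open* mechanism, meaning one whose payments are voluntary, nonrefundable, and made in public one at a time.

If the bidders share a prior $P$ and the truth is $Q$, the supremum of revenue for a seller who knows the state is $v(1+\mathcal E)$, where $\mathcal E$ is the cumulative residual entropy of $dQ/dP$. Suppose the state is the expected size of a large Poisson crowd, which bidders underestimate in the likelihood-ratio order. Then the ordinary 100%-off pay-per-bid auction has equilibria that approach this optimum as the fee vanishes, although the seller knows neither the state nor the beliefs. Conversely, when $Q\ne P$, every nearly optimal open mechanism must, up to an explicit revenue level, collect tiny payments, end at a constant rate, and reward one of its last payers.

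When bidders disagree with each other, we find the limiting revenue of our equilibria in closed form. We also show that, at any given true state, pay-per-bid auctions with a disclosed and informed house bidder are asymptotically optimal among open mechanisms.

## 1 Introduction

In a pay-per-bid auction, the format made familiar by Swoopo, a bidder pays a fee $b$ to become the leader. The leader wins once nobody else is willing to pay the fee. We study the 100%-off version, in which the winner owes nothing more. With symmetric, well-informed bidders, the standard equilibrium earns about the item's value $v$ [1, 11, 17], yet observed revenues were much higher. Byers, Mitzenmacher and Zervas [4] proposed that mistaken beliefs account for the difference. For example, if every bidder faces $\kappa$ times as many rivals as she thinks, their analysis gives revenue $b(v/b)^\kappa$.

This explanation raises two questions. First, the bidders in [4] never revise their beliefs, however long the auction runs, and that paper leaves learning open. How much profit survives when they do learn? Second, many mechanisms might profit from mistaken bidders. Why should a seller choose this one?

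We answer both questions by comparing the pay-per-bid auction with all mechanisms whose payments are voluntary, nonrefundable, and made in public one at a time. We call these mechanisms *open*. Throughout, bidders are risk-neutral, agree on $v$, and have full-support priors on finitely many states.

In Section 3 we bound the revenue of every open mechanism. For bidders with a shared prior, the bound is the exact supremum available to a seller who knows the state. If the prior gives the true state probability $\varepsilon$, it equals

$$v\,(1+\ln(1/\varepsilon)).$$

Learning therefore replaces the power law of [4] with a logarithm that does not depend on the fee. The remaining profit can still be large: with $\varepsilon=1/2$, revenue can approach $1.69v$.

In Section 4 we construct an equilibrium of the ordinary auction for a large Poisson crowd of unknown size. Its bidders are long-lived, see usernames, and remember everything. As the fee vanishes, the equilibrium approaches the bound exactly when a shared prior underestimates the crowd in the likelihood-ratio order. The seller needs no information to achieve this. We also solve the case of several priors, where the auction behaves as though everyone held the prior with the pointwise largest hazard rate.

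In Section 5 we prove a converse for a shared, incorrect prior. Up to an explicit revenue level, a nearly optimal open mechanism must have small payments, a last-payer-wins rule, and a constant chance of ending per dollar collected. The distinctive features of the format are thus consequences of revenue maximization.

In Section 6 we allow errors about any kind of state. A pay-per-bid auction with a disclosed house bidder who knows the state is asymptotically optimal in two cases: when the bidders share a prior, and when revenue is evaluated at a given true state, however much the bidders disagree. An example shows that this can fail outside those cases.

### 1.1 Related Work

Besides mistaken beliefs [4], explanations for pay-per-bid profits include risk seeking [17], the sunk-cost fallacy [1], and a steady supply of inexperienced bidders [20]. Hinnosaar [11] and Nanney [15] analyze the equilibria further. These papers take the format as given. Odahara [16] optimizes over static formats, but his objective is a loser's exposure to manipulation.

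The closest design results concern a single agent. Gan [8] studies nonnegative payments by a buyer with prospect-theory preferences who can quit, and finds loot boxes optimal. Koh and Sanguanmoo [12] show that geometric revelation is best for a designer with a convex value for attention. Saeedi, Shen and Shourideh [19] study engagement with two states and differing priors. Their principal often reveals first the state that the agent overweights, and our optimal auctions end in an analogous order. Eliaz and Spiegler [6] treat betting on differing priors as a design problem. To our knowledge, no earlier work establishes the optimality of pay-per-bid auctions for mistaken bidders.

Several of our tools are classical. Lemma 2 uses a summation by parts familiar from martingale inequalities [9]. The bound on a martingale's maximum, and its sharpness, are due to Blackwell and Dubins [3] and Dubins and Gilat [5]. Section 5 refines a standard comparison between lifetimes with bounded mean residual life and the exponential distribution [2]. Logarithmic bounds on how long a Bayesian can be surprised appear in the theory of reputation [7]. The idea that the currently most optimistic trader sets the price comes from Harrison and Kreps [10] and Morris [13].

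## 2 A Model of Open Mechanisms

A seller has one item, worth $v$ to each of its risk-neutral bidders. An unknown state $\theta$ lies in a finite set $\Theta$. The bidders belong to $k$ groups, and group $j$ has a commonly known prior $P_j$ with full support. The true distribution $Q$ of the state is arbitrary and may be a point mass.

By a *mechanism* we mean a set of rules together with the strategies played. Everyone agrees on the distribution of play given $\theta$. Hence $P_j$ and $Q$ extend to distributions on plays, with likelihood ratio

$$L^j=Q(\theta)/P_j(\theta).$$

We write $E_j$ and $E_Q$ for the expectations, and $E[X;A]$ for $E[X\mathbf 1_A]$. When $k=1$ we drop the index.

Play produces a public *ledger*. Entry $t$ is either an announcement or a payment $c_t>0$ to the seller, which names the payer and her group. Announcements have $c_t=0$, and we pad finite ledgers with blank announcements. No other money changes hands, and at most one bidder wins the item. Let $\mathcal F_t$ be the information in the first $t$ entries, let $R_t=c_1+\dots+c_t$, and let $R=\lim R_t$ be the revenue.

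**Definition.** A mechanism of this form is *open* if, whenever entry $t$ is a payment by a bidder $i$ in group $j$,

$$E_j[\text{payments by } i \text{ from entry } t \text{ onward}\mid\mathcal F_t]\ \le\ v\,P_j(i\text{ wins}\mid\mathcal F_t). \tag{1}$$

Condition (1) holds in every equilibrium of any game in which a payer sees the ledger, knows that her payment will be the next entry, and may refuse it and all later payments. Refusing earns her at least zero, and averaging over her private information gives (1).

The class includes posted prices, auctions in which only the winner pays and pays at most $v$, raffles with a public ticket count, and wars of attrition with alternating moves. The seller may know $\theta$, $Q$ and all the priors, and may release information in any way.

Let $c^j_t$ equal $c_t$ if the payer is in group $j$, and zero otherwise. Let $W^j_t$ be the event that the winner is a member of group $j$ who pays at some entry $s\ge t$. Put $W^j=W^j_1$.

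**Lemma 1.** In an open mechanism, $E_j\big[\sum_{s\ge t}c^j_s\mid\mathcal F_t\big]\le v\,P_j(W^j_t\mid\mathcal F_t)$.

*Proof.* For $s\ge t$, let $B_s\in\mathcal F_s$ be the event that entry $s$ is a payment by a member of group $j$ who did not pay at entries $t,\dots,s-1$. Multiply (1) at entry $s$ by $\mathbf 1_{B_s}$, condition on $\mathcal F_t$, and sum over $s$. The left side counts each of the group's payments from entry $t$ onward exactly once. The events on the right are disjoint, and their union is $W^j_t$. ∎

## 3 A Ceiling on Revenue

### 3.1 Motivation

Bidders with a shared prior must always expect the seller to collect at most $v$ more. A long ledger is therefore evidence against their prior, and a prior with full support can withstand only so much evidence.

To measure how much, let $L=dQ/dP$ and $g(\ell)=P(L>\ell)$, and define

$$\mathcal E(Q,P)=\int_0^\infty g(\ell)\ln\frac1{g(\ell)}\,d\ell .$$

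This is the cumulative residual entropy [18] of $L$ under $P$. It vanishes exactly when $Q=P$. If $Q$ is a point mass at $\theta$, it equals $\ln(1/P(\theta))$.

Let $L^*$ be the nonincreasing function on $(0,1)$ that has the same distribution as $L$ has under $P$. Since $\int g=1$ and $\int_0^g\ln(1/u)\,du=g+g\ln(1/g)$, we have

$$1+\mathcal E(Q,P)=\int_0^1L^*(u)\ln\frac1u\,du. \tag{2}$$

### 3.2 Analysis

Let $L^j_t=E_j[L^j\mid\mathcal F_t]$, and let $M^j_t=\max_{1\le s\le t}L^j_s$ with $M^j_0=0$.

**Lemma 2.** In an open mechanism, for every $N$,

$$E_Q\Big[\sum_{t\le N}c^j_t\Big]\le v\,E_j[M^j_N;W^j].$$

*Proof.* Since $c^j_t$ is $\mathcal F_t$-measurable, $E_Q[c^j_t]=E_j[L^j_tc^j_t]\le E_j[M^j_tc^j_t]$. Also,

$$\sum_{t\le N}M^j_tc^j_t=\sum_{s\le N}(M^j_s-M^j_{s-1})\sum_{t=s}^Nc^j_t .$$

Each increment $M^j_s-M^j_{s-1}$ is nonnegative and $\mathcal F_s$-measurable. Apply Lemma 1 to each term, and use $W^j_s\subseteq W^j$. ∎

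**Theorem 1.** Every open mechanism satisfies

$$E_Q[R]\le v\Big(1+\sum_{j=1}^k\mathcal E(Q,P_j)\Big).$$

*Proof.* Fix $j$, and let $M$ be the supremum of the martingale $L^j_1,L^j_2,\dots$ together with its closing value $L^j$. Let $L^*$ be the rearrangement of $L^j$, and put $H(u)=\frac1u\int_0^uL^*$, a nonincreasing function.

Suppose $u=P_j(M>\lambda)>0$. Doob's inequality gives $\lambda u\le E_j[L^j;M>\lambda]\le uH(u)$. So $u$ is at most the Lebesgue measure of $\{H\ge\lambda\}$. Integrating over $\lambda$ and using (2),

$$E_j[M]\le\int_0^1H=1+\mathcal E(Q,P_j).$$

Because $M\ge L^j$,

$$E_j[M;W^j]\le E_j[L^j;W^j]+E_j[M-L^j]\le Q(W^j)+\mathcal E(Q,P_j).$$

Now let $N\to\infty$ in Lemma 2 and sum over $j$. The events $W^j$ are disjoint. ∎

The public ledger is essential. Suppose there are two states and the true one has prior probability $\varepsilon\le1/2$. Take $\lfloor(1-\varepsilon)/\varepsilon\rfloor$ bidders. In the true state, the seller privately asks all of them for $v/2$. In the other state, it asks just one, chosen at random, and gives her the item. A bidder who is asked expects to win with probability at least $1/2$, so she pays. Revenue is then of order $v/\varepsilon$. Theorem 1 thus does not cover sealed all-pay auctions, or covert shills whose fake bids corrupt the ledger.

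## 4 Uncertainty in the Number of Bidders

### 4.1 Motivation

The leading example in [4] is a crowd larger than its members believe, and the data there suggest that Swoopo's display encouraged this error. We now let bidders learn about the crowd as they play.

The states are positive numbers $\theta_1<\dots<\theta_m$. Given $\theta$, each group independently has a Poisson number of members with mean $n\theta$, where $n$ is a known scale. Usernames are independent and uniform on $[0,1]$. As in any Poisson game [14], a player regards the others as forming this same random population, and her own presence multiplies her prior by $\theta$.

The rules are those of [4]. In each round, every player except the leader privately decides whether to *attempt* a bid. If nobody does, the auction ends and the leader, if any, wins. Otherwise one attempt is drawn uniformly. That player pays $b<v$ and becomes the leader, and her name is displayed. Players stay throughout and have perfect recall. We write $p=b/v$.

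### 4.2 An Equilibrium with Learning

We arrange for the number of attempts in round $q$ to be Poisson with mean $\theta y_q$. Define

$$S_q(\theta)=\prod_{s\le q}(1-e^{-\theta y_s}),\qquad Z^j_q=\sum_\theta P_j(\theta)S_q(\theta),$$

and choose $y_q$ recursively so that

$$\max_j\ \frac{1}{Z^j_{q-1}}\sum_\theta P_j(\theta)S_{q-1}(\theta)\,e^{-\theta y_q}=p. \tag{3}$$

The left side decreases continuously and strictly from 1 to 0, and is at most $e^{-\theta_1y_q}$. Thus $y_q$ is uniquely defined, with $0<y_q\le\ln(1/p)/\theta_1$. Let $j(q)$ be a group attaining the maximum in the equation for $y_{q+1}$. This group is the most optimistic about the $q$th bid.

Set $K=1+\lceil p^{-1}\ln(1/p)\rceil$, and assume that the crowd is large:

$$n>K\ln(1/p)/\theta_1. \tag{4}$$

The strategies have two phases.

- **Crowd phase.** This applies in round $q\le K$ if no name has appeared twice. Each member of group $j(q)$ who has never attempted does so with probability $y_q\big/\big(n-\sum_{s<q:\,j(s)=j(q)}y_s\big)$. Nobody else attempts.
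- **Duel phase.** This applies in every other round. The player whom the leader has just outbid attempts with probability $1-p$. Nobody else attempts.

By (4) the probabilities are valid. By Poisson splitting, the numbers of attempts in the crowd phase are, given $\theta$, independent Poisson variables with means $\theta y_q$.

**Theorem 2.** Under (4), these strategies form a perfect Bayesian equilibrium, with each player using her own prior. The resulting mechanism is open.

*Proof.* A player's payoff is the sum, over her bids, of $v\mathbf 1\{\text{this bid is last}\}-b$. So it suffices to show two things at every information set: any bid she places is last with probability at most $p$, and every prescribed bid is last with probability exactly $p$. Then no strategy gains from future bids, and the prescribed one loses nothing.

A bid that is followed by the duel phase is last with probability $p$, whatever the beliefs. This covers all bids in the duel phase, the bid in round $K$, and any repeat bid. It also makes beliefs after an observable deviation irrelevant.

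It remains to consider a member of group $j$ who places her first bid in round $q<K$ of the crowd phase. Let $A$ be the set of earlier rounds in which she attempted and was not drawn. Against a Poisson number of rivals with mean $x$, an attempt is drawn with probability $\sigma(x)=(1-e^{-x})/x$. Given that she is drawn in round $q$, her posterior is therefore proportional to

$$\theta P_j(\theta)\,\sigma(\theta y_q)\prod_{s<q,\ s\notin A}(1-e^{-\theta y_s})\prod_{s\in A}\big(1-\sigma(\theta y_s)\big).$$

Up to a constant factor, this is

$$P_j(\theta)S_q(\theta)\prod_{s\in A}\rho(\theta y_s),\qquad\text{where }\ \rho(x)=\frac1{1-e^{-x}}-\frac1x .$$

The function $\rho$ is increasing, since $\rho'(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$. Her bid is last with probability $e^{-\theta y_{q+1}}$, which decreases in $\theta$. By Chebyshev's association inequality, the factors $\rho$ can only lower its posterior mean. By (3), that mean is at most $p$, with equality when $A$ is empty and $j=j(q)$. This proves the equilibrium claim.

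On the equilibrium path, the round number determines the payer's group. For $q<K$, that group's posterior given the ledger is proportional to $P_{j(q)}S_q$. Every bid is therefore a fair bet for its payer given the ledger, and (1) holds with equality. ∎

### 4.3 Revenue for Small Bid Fees

Define the hazard rates of the priors, their upper envelope, and the corresponding tail probabilities:

$$h_{j,i}=\frac{P_j(\theta_i)}{P_j(\theta\ge\theta_i)},\qquad h_i=\max_jh_{j,i},\qquad G_i=\prod_{l<i}(1-h_l).$$

Thus $G_1=1$ and $G_{m+1}=0$. With a single prior, $G_i=P(\theta\ge\theta_i)$.

**Theorem 3.** Fix $v$, the states and the priors. Let $b\to0$, with $n$ satisfying (4). In the equilibrium of Theorem 2, conditional on $\theta=\theta_i$, the revenue converges in distribution and in expectation to

$$v\ln(1/U_i),\qquad U_i\text{ uniform on }[G_{i+1},G_i].$$

The proof is in Appendix A. The idea is that the chance of ending in a round is exponentially small in the crowd size. When fees are small, the smallest crowd not yet ruled out accounts for almost all of that chance. The auction consequently eliminates the states in increasing order, which is the order that Theorem 1 requires.

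**Theorem 4 (optimality).** Suppose the bidders share a prior $P$. In the limit of Theorem 3, expected revenue under $Q$ converges to the ceiling $v(1+\mathcal E(Q,P))$ for all open mechanisms if and only if $Q(\theta)/P(\theta)$ is nondecreasing in $\theta$.

*Proof.* Put $\tilde L(u)=L(\theta_i)$ for $u\in(G_{i+1},G_i)$. This interval has length $P(\theta_i)$, so Theorem 3 gives limiting revenue

$$v\int_0^1\tilde L(u)\ln\frac1u\,du.$$

The function $\tilde L$ is a rearrangement of $L^*$, and $\ln(1/u)$ is strictly decreasing. By the rearrangement inequality, the integral equals (2) exactly when $\tilde L$ is nonincreasing. This is the stated condition. ∎

The rules of the auction refer to none of $P$, $Q$ and $\theta$. Nevertheless, whenever bidders underestimate the crowd in this sense, a seller who knew all three could do no better with any open mechanism.

### 4.4 Disagreement Between Groups

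Writing $U_i=G_i(1-h_iu)$ with $u$ uniform, the limiting expected revenue in state $\theta_i$ is

$$v\Big(\sum_{l<i}\ln\frac1{1-h_l}+\int_0^1\ln\frac1{1-h_iu}\,du\Big). \tag{5}$$

It increases strictly with each of $h_1,\dots,h_i$, so adding a group never lowers it. In [4], errors that cancel on average still benefit the seller. One form of that conclusion survives learning.

**Corollary 5.** If $Q$ is a mixture, with positive weights, of priors that are not all equal, then the limiting revenue under $Q$ is strictly greater than $v$.

*Proof.* The hazard rate of $Q$ at $\theta_i$ is a positively weighted average of the $h_{j,i}$. It is therefore at most $h_i$. The inequality is strict for some $i$, because hazard rates determine a distribution. With the hazard rates of $Q$ in place of the $h_i$, expression (5) has $Q$-average $v\int_0^1\ln(1/u)\,du=v$. ∎

The sum over groups in Theorem 1 is also necessary. Take $m=k+1$, and let the true state be $\theta_m$. Let $P_j$ put weight $\varepsilon_j\in(0,1)$ on $\theta_m$, the remaining weight almost entirely on $\theta_j$, and a small weight $\eta$ on each other state. As $\eta\to0$ we have $h_j\to1-\varepsilon_j$. So (5) tends to $v(1+\sum_j\ln(1/\varepsilon_j))$, which is the bound in Theorem 1.

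## 5 Necessity of the Pay-Per-Bid Format

Could a very different mechanism do equally well? We return to a general state space and a shared prior $P\ne Q$.

Let $\ell_1>\ell_2$ be the two largest values of $L$, and set

$$\gamma=P(L=\ell_1),\qquad \bar x=v\ln\frac1\gamma,\qquad C=\frac1{\gamma(\ell_1-\ell_2)}.$$

A bar denotes truncation at $\bar x$, so that $\bar R_t=\min(R_t,\bar x)$. Let $\Lambda$ be the ledger total just after the winner's last payment. Formally, $\Lambda$ is the supremum of $R_t$ over her payments, and is zero if there is no winner who pays.

**Theorem 6.** Suppose the bidders share a prior $P\neq Q$, and an open mechanism earns $E_Q[R]=v(1+\mathcal E(Q,P))-\Delta$. Then:

1. *Payments are small:* $\ E_P\sum_t(\bar R_t-\bar R_{t-1})^2\le2vC\Delta$.
2. *The winner is among the last to pay:* $\ E_P[\bar R-\bar\Lambda]\le C\Delta$.
3. *The mechanism ends at a constant rate:* $\ \int_0^{\bar x}|P(R>x)-e^{-x/v}|\,dx\le2C\Delta$.

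*Proof.* Rescale so that $v=1$. Let $\varphi(x)=E_P[(R-x)_+]$. Then $\varphi(0)\le1$ by Lemma 1, and $\varphi'(x)=-P(R>x)$ almost everywhere.

For $x\ge0$, let $\tau$ be the first $t$ with $R_t>x$. It is finite exactly when $R>x$. On $\{\tau=t\}$, the event $W_t$ coincides with $\{\Lambda>x\}$. Summing Lemma 1 over these events gives

$$E_P[R-R_{\tau-1};R>x]\le P(\Lambda>x).$$

Equivalently, $\varphi(x)+D(x)\le P(R>x)$, where

$$D(x)=E_P[x-R_{\tau-1};R>x]+P(\Lambda\le x<R)\ \ge0 .$$

Put $f(x)=1-e^x\varphi(x)$. Then $f(0)\ge0$ and $f'\ge e^xD\ge D$ almost everywhere. Hence $f$ is nonnegative and nondecreasing, and $\int_0^{\bar x}D\le f(\bar x)$.

Next fix $\ell<\ell_1$, and write $g=g(\ell)$ and $x=\ln(1/g)$. Since $R\le x+(R-x)_+$,

$$E_P[R;L>\ell]\le gx+\varphi(x)=g\Big(1+\ln\frac1g\Big)-g\,f(x).$$

Integrate over $\ell\in(0,\ell_1)$. The left side becomes $E_Q[R]$, and the first term on the right becomes $1+\mathcal E(Q,P)$. For $\ell\in(\ell_2,\ell_1)$ we have $g=\gamma$ and $x=\bar x$. It follows that $f(\bar x)\le C\Delta$.

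Integrating the two terms of $D$ along each ledger gives

$$\int_0^{\bar x}D=\frac12E_P\sum_t(\bar R_t-\bar R_{t-1})^2+E_P[\bar R-\bar\Lambda],$$

which proves the first two claims. For the third, $P(R>x)-e^{-x}=e^{-x}(f'(x)-f(x))$ almost everywhere. The integral of its absolute value over $[0,\bar x]$ is at most $2f(\bar x)$. ∎

The first two bounds also hold under $Q$, after multiplying by $\ell_1$.

The truncation cannot be removed. In the construction of Theorem 7(a) below, once the ledger reaches about $\bar x$, only states with $L=\ell_1$ remain. The likelihood ratio is then constant, and the seller may just as well finish with a posted price of $v$. The less weight the bidders give to the states they underestimate most, the longer the pay-per-bid structure is forced.

## 6 Hidden Information and House Bidders

For errors about the crowd, competition eliminates the states in the right order. For other errors the seller can impose the order. In this section we assume that the seller knows the state, and that a bidder from each group is available in every state.

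A *house auction* is a pay-per-bid auction with a disclosed house bidder. In each round the seller may make announcements, and a real bidder then pays $b$ to take the lead. The house either outbids her or *stands down*, in which case she wins. If nobody bids, the seller keeps the item. The house follows a published randomized rule that may depend on $\theta$.

We require that each bid be placed by someone who, given the public history, expects it to win with probability at least $p=b/v$. House auctions are therefore open. In our constructions the largest such probability among the groups is always exactly $p$, so no bidder gains by deviating.

**Theorem 7.** As $b\to0$, the supremum of revenue over house auctions with fee $b$ converges to the supremum over all open mechanisms in each of the following cases.

(a) The bidders share a prior $P$, and $Q$ is arbitrary. The supremum is then $v(1+\mathcal E(Q,P))$.

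(b) The priors $P_1,\dots,P_k$ are arbitrary, and $Q$ is a point mass at some state $\theta^*$.

*Proof of (a).* Divide $(0,1)$ into intervals of lengths $P(\theta)$, in decreasing order of $L(\theta)$. The house draws $U$ uniformly from the interval of the actual state. Under $P$, the variable $U$ is uniform and $L=L^*(U)$.

The house stands down after bid $T=\min\{q:(1-p)^q<U\}$. Under $P$, $T$ is geometric, so every bid wins with probability $p$. Since $-\ln(1-p)\le p/(1-p)$, we have $bT\ge(v-b)\ln(1/U)$. By (2), the revenue under $Q$ is at least $(v-b)(1+\mathcal E(Q,P))$. Theorem 1 gives the matching upper bound.

*Proof of (b).* Fix an open mechanism and a horizon $N$. Let $a_j$ be the first $t\le N$ with $L^j_t=M^j_N$. For $t\le N$ and $j\le k$, define

$$C_{t,j}=W^j\cap\{\theta\ne\theta^*,\ a_j=t\},\qquad \pi_{t,j}=P_j(C_{t,j}\mid\mathcal F_t).$$

The events $C_{t,j}$ are pairwise disjoint. Because $M^j_N\le1/P_j(\theta^*)$,

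$$E_j[M^j_N;W^j\cap\{\theta=\theta^*\}]\le Q(W^j).$$

On the rest of $W^j$ we use

$$E_j[M^j_N;C_{t,j}]=E_j[L^j_t\pi_{t,j}]=E_Q[\pi_{t,j}].$$

Lemma 2 now gives

$$E_Q[R_N]\le v+v\sum_{t,j}E_Q[\pi_{t,j}]. \tag{6}$$

We build a house auction that nearly collects the right side. The house privately simulates a complete play of the given mechanism in the actual state. For $t=1,\dots,N$ it announces simulated entry $t$, and then runs one block of $\lfloor\pi_{t,j}/p\rfloor$ rounds for each $j$.

During block $(t,j)$ the house stands down only if the simulated play lies in $C_{t,j}$. In that event it does so with a probability $\alpha$, chosen in each round to make the most optimistic group's chance of winning exactly $p$. The block lengths and the values of $\alpha$ depend only on public information.

We must check that $\alpha\le1$ is possible. Let $w$ be group $j$'s posterior probability of $C_{t,j}$. Earlier blocks have stopped only plays outside $C_{t,j}$, so $w\ge\pi_{t,j}$ when the block begins. A round that does not end the auction replaces $w$ by

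$$\frac{w-\alpha w}{1-\alpha w}\ge w-p,$$

since $\alpha w\le p$. Thus $w\ge p$ at the start of every round of the block, as required.

After the last block, the house stands down with probability $p$ in each round regardless of the state. This final stage earns $v$ in expectation. In state $\theta^*$ the house never stands down before the final stage. By (6), its revenue is at least

$$v+\sum_{t,j}E_Q\big[b\lfloor\pi_{t,j}/p\rfloor\big]\ \ge\ E_Q[R_N]-Nkb.$$

Let $b\to0$ and then $N\to\infty$. ∎

Case (b) is the setting of [4], with one true value of the parameters and several groups that are wrong about it in different ways. The theorem does not extend to a random truth combined with differing priors.

**Proposition 8.** Let $\Theta=\{-1,1\}$, let $Q$ be uniform, and let $P_1(1)=P_2(-1)=0.55$. Some open mechanism earns more than $1.114v$, while every house auction earns at most $10v/9<1.112v$.

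*Proof.* The seller draws a signal that equals $\theta$ with probability $3/4$. Before announcing it, the seller offers group 1 the item in the event that both state and signal are $1$, at the fair price $0.4125v$. It makes the symmetric offer to group 2.

After announcing the signal, it sells the event that the signal is wrong to the group that favors the opposite state. The fair price is $11v/38$. The mechanism is open and earns $(0.825+11/38)v>1.114v$.

Now consider a house auction. Before a stand-down decision, let $z$ be the $Q$-posterior mean of $\theta$. Let $r$ be the $Q$-probability of standing down, and let $z'$ be the posterior mean if that happens. Since $dP_j/dQ=1\pm\theta/10$, the bid satisfies

$$b\le vr\,\frac{1\pm z'/10}{1\pm z/10}\le vr\Big(1+\frac{|z'-z|}9\Big).$$

Summing over rounds gives $E_Q[R]\le v(1+E_Q|J|/9)$, where $J$ is the jump of the posterior mean at the stand-down, or zero if there is none. The posterior mean is a martingale in $[-1,1]$, so its squared increments have total expectation at most 1. Hence $E_Q|J|\le1$. ∎

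## 7 Conclusions and Future Work

Bayesian learning limits what an open mechanism can earn from mistaken beliefs, but it does not eliminate the profit. When bidders share a prior that underestimates a large crowd in the likelihood-ratio order, the ordinary pay-per-bid auction can approach that limit with no knowledge of their beliefs. Any open mechanism that comes close must, up to the revenue level $\bar x$, share its main features.

Our results for the ordinary auction have three limitations. They concern a particular equilibrium, and others exist: an immediate duel earns $v$ whatever the priors. The construction needs an expected crowd of order $(v/b)\ln^2(v/b)$. Finally, convergence in Theorem 3 can be slow when the possible crowd sizes are close together. We do not claim that these limits fit Swoopo's data.

Several questions remain open. We do not know the optimal open mechanism in general when the truth is random and the priors differ, although Proposition 8 shows that it can improve on house auctions. We have also assumed a commonly known value. With private values, the seller would have to trade the gains from mistaken beliefs against information rents.

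## References

[1] N. Augenblick. The sunk-cost fallacy in penny auctions. *Review of Economic Studies*, 83(1):58–86, 2016.

[2] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[3] D. Blackwell and L. E. Dubins. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 7, 1963.

[4] J. W. Byers, M. Mitzenmacher, and G. Zervas. Information asymmetries in pay-per-bid auctions: How Swoopo makes bank. arXiv:1001.0592. Conference version in *Proc. ACM EC*, 2010.

[5] L. E. Dubins and D. Gilat. On the distribution of maxima of martingales. *Proceedings of the AMS*, 68, 1978.

[6] K. Eliaz and R. Spiegler. A mechanism-design approach to speculative trade. *Econometrica*, 75(3), 2007.

[7] D. Fudenberg and D. K. Levine. Reputation and equilibrium selection in games with a patient player. *Econometrica*, 57(4), 1989.

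[8] T. Gan. Gacha game: When prospect theory meets optimal pricing. arXiv:2208.03602.

[9] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[10] J. M. Harrison and D. M. Kreps. Speculative investor behavior in a stock market with heterogeneous expectations. *Quarterly Journal of Economics*, 92(2), 1978.

[11] T. Hinnosaar. Penny auctions. *International Journal of Industrial Organization*, 48:59–87, 2016.

[12] A. Koh and S. Sanguanmoo. Attention capture. arXiv:2209.05570.

[13] S. Morris. Speculative investor behavior and learning. *Quarterly Journal of Economics*, 111(4), 1996.

[14] R. B. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory*, 27, 1998.

[15] J. Nanney. *"Entertainment Shopping": An Analysis of Profit and Strategy in a New Auction Format*. Senior thesis, Harvard College, 2010.

[16] H. Odahara. The targeted-loss exposure frontier in auctions. arXiv:2607.29518.

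[17] B. C. Platt, J. Price, and H. Tappen. Pay-to-bid auctions. NBER Working Paper 15695, 2010.

[18] M. Rao, Y. Chen, B. C. Vemuri, and F. Wang. Cumulative residual entropy: A new measure of information. *IEEE Transactions on Information Theory*, 50(6), 2004.

[19] M. Saeedi, Y. Shen, and A. Shourideh. Getting the agent to wait. arXiv:2407.19127.

[20] Z. Wang and M. Xu. Selling a dollar for more than a dollar? Evidence from online penny auctions. RFF Discussion Paper 13-15, 2013.

## A Computing the Small-Fee Limit

We prove Theorem 3. Write $S_q(i)=S_q(\theta_i)$ and $\varepsilon=\min_{j,i}P_j(\theta_i)$. Equation (3) says that

$$\max_j\frac{Z^j_{q-1}-Z^j_q}{Z^j_{q-1}}=p. \tag{7}$$

**Basic bounds.** By (7), $Z^j_q\ge(1-p)^q$ for every $j$, and

$$S_{q-1}(i)\,e^{-\theta_iy_q}=S_{q-1}(i)-S_q(i)\le p/\varepsilon. \tag{8}$$

In each round some $Z^j$ shrinks by exactly the factor $1-p$, so $\prod_jZ^j_q\le(1-p)^q$. Since $Z^j_q\ge\varepsilon S_q(i)$ for every $j$,

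$$S_q(i)\le\varepsilon^{-1}(1-p)^{q/k}. \tag{9}$$

By (8) and the Arzelà–Ascoli theorem, every sequence $p\to0$ has a subsequence along which the functions $x\mapsto S_{\lfloor x/p\rfloor}(i)$ converge locally uniformly. The limits $s_i$ are continuous and nonincreasing, with $s_i(0)=1$. We show that they are uniquely determined.

**The states end in order.** Suppose $s_i(x)>\delta>0$. For small $p$ and all $q\le x/p$, (8) gives $e^{-\theta_iy_q}\le p/(\varepsilon\delta)$. For $l>i$ it follows that

$$1-S_{\lfloor x/p\rfloor}(l)\le\sum_{q\le x/p}e^{-\theta_ly_q}\le\frac xp\Big(\frac p{\varepsilon\delta}\Big)^{\theta_l/\theta_i}\longrightarrow0 .$$

Thus $s_i(x)>0$ implies $s_l(x)=1$ for all $l>i$.

**The rate at which each state ends.** Let $\xi_0=0$ and $\xi_i=\inf\{x:s_i(x)=0\}$. Assume inductively that $\xi_{i-1}=\ln(1/G_i)$, and that $s_l$ vanishes from $\xi_{i-1}$ onward for all $l<i$. By the ordering property and continuity, $s_i=1$ on $[0,\xi_{i-1}]$, and so $\xi_i>\xi_{i-1}$.

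Fix $x\in(\xi_{i-1},\xi_i)$, and consider the rounds $\xi_{i-1}/p<q\le x/p$. On $[\xi_{i-1},x]$ we have $s_l=0$ for $l<i$ and $s_l=1$ for $l>i$. Each $S_q(l)$ with $l\ne i$ is monotone in $q$, so its total decrease over these rounds is $o(1)$. Uniformly over these rounds, $Z^j_{q-1}$ is bounded away from zero and

$$Z^j_{q-1}=P_j(\theta_i)\big(S_{q-1}(i)+h_{j,i}^{-1}-1\big)+o(1).$$

Summing (7) over these rounds, and recalling that $h_i=\max_jh_{j,i}$, we obtain

$$x-\xi_{i-1}=\sum_q\frac{S_{q-1}(i)-S_q(i)}{S_{q-1}(i)+h_i^{-1}-1}+o(1).$$

By (8), this is a Riemann sum with vanishing mesh. In the limit,

$$x-\xi_{i-1}=\int_{s_i(x)}^1\frac{ds}{s+h_i^{-1}-1}.$$

Solving, with $e^{-\xi_{i-1}}=G_i$ and $G_{i+1}=G_i(1-h_i)$, gives

$$s_i(x)=\frac{e^{-x}-G_{i+1}}{G_i-G_{i+1}}\qquad\text{for }\xi_{i-1}\le x<\xi_i .$$

By continuity, $\xi_i=\ln(1/G_{i+1})$, which is infinite only for $i=m$. This completes the induction. The function $s_i$ is the survival function of $\ln(1/U_i)$. Since every subsequential limit is the same, the whole family converges.

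**Revenue.** Let $T$ be the number of bids, so that $R/v=pT$. In state $\theta_i$, the probability that $T\ge q$ is $S_q(i)$ for $q\le K$, and $S_K(i)(1-p)^{q-K}$ for $q>K$. Since $pK\to\infty$, the survival function of $pT$ converges to $s_i$.

By (9), the probability that $T\ge q$ is at most $\varepsilon^{-1}(1-p)^{q/k}$ in both ranges. The survival function of $pT$ is therefore at most $\varepsilon^{-1}e^{-x/k}$. Dominated convergence gives convergence of the expectations. ∎
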